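\documentclass[letterpaper,11pt]{article}

\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

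\begin{document}

\title{Scale-free linear protocols under link faults of finite total variation: a residue condition for fault tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scale-free linear protocol synchronizes a multi-agent system (MAS) on every fixed network with a directed spanning tree. On a fixed network without such a tree, it is known that each basic bicomponent synchronizes and that the other agents approach convex combinations of the synchronized trajectories.

Links can also fade slowly, or suffer infinitely many partial faults and repairs. We extend the above conclusion to all directed networks whose weights have finite total variation, with no assumption on connectivity, dwell time or rate of convergence. We also show that the MAS is asymptotically equivalent to finitely many first-order consensus systems on the same time-varying network. These results hold, in continuous and discrete time, for every scale-free non-collaborative linear protocol for identical agents with one input or one output, or for heterogeneous agents with one output.

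For general identical agents and scale-free linear protocols, collaborative or not, we give a necessary and sufficient condition for tolerating all such faults: the agent together with its protocol must be neutrally stable, with diagonalizable residues at its marginal poles. A continuous-time example shows that the results fail if the variation is allowed to diverge, however slowly.
\end{abstract}

\section{Introduction}

Synchronization of multi-agent systems (MAS) is the subject of a large literature, see for example the books \cite{ren-book,sssz-book,wu-book}. A protocol is called \textbf{scale-free} if it is designed from the agent model alone and synchronizes every network, of any size, that has a directed spanning tree \cite{lns-book,lss-tac}. It is \textbf{non-collaborative} if it uses only relative output measurements, and \textbf{collaborative} if neighbors also exchange protocol variables.

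Stoorvogel, Saberi and Liu \cite{ssl} studied scale-free linear protocols after a fault has destroyed the spanning tree. They proved that identical agents still synchronize within each basic bicomponent. Every other agent approaches a convex combination of the synchronized trajectories, with weights determined by the graph. In \cite{ssl-weak} they treated heterogeneous agents and introduced the term \textbf{weak synchronization} for the convergence to zero of the signals received from the network. Adaptive protocols with disturbances are considered in \cite{ssn}, and perturbations of the links by transmission dynamics in \cite{barkai}. The graph is fixed in these works. As a model of faults, this requires all damage to be complete after a finite time.

Time-varying directed networks have been studied under other hypotheses. Scardovi and Sepulchre \cite{scardovi} construct a particular dynamic protocol for uniformly connected networks, and show that static coupling can fail. Qin et al.\ \cite{qin} assume finitely many graphs, a dwell time and joint connectivity. Weights that may decay to zero are treated for first-order consensus and for flocking models in \cite{ht,martin,cicolani}, under reciprocity or excitation conditions. These results do not say how an arbitrary scale-free protocol behaves while its network slowly falls apart.

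This paper considers networks whose weights have \textbf{finite total variation}. This includes every pattern of degradation without repair, for instance links fading like $1/\log t$, and any sequence of faults and repairs of summable size. We establish the following for finite-dimensional linear time-invariant agents and protocols, in continuous and discrete time.
\begin{itemize}
\item If a scale-free protocol satisfies a \textbf{residue condition}, all states remain bounded and the convex-combination structure of \cite{ssl} holds for the limit graph. Moreover, up to vanishing errors, the solutions are exactly the modulated solutions of finitely many first-order consensus systems on the time-varying graph (Theorem \ref{thm:main}).
\item The residue condition is \textbf{automatic} for scale-free non-collaborative protocols when the agents are identical with one input or one output, or heterogeneous with one output (Theorem \ref{thm:noncol}). This covers the agent model of \cite{ssl}, whose main theorem is thus strengthened with no new assumption on agents or protocols.
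\item For identical agents the residue condition is \textbf{necessary}. If it fails, nonincreasing weights on at most six nodes can make the network signals unbounded (Theorem \ref{thm:col}).
\end{itemize}
A continuous-time example shows that finite variation cannot be replaced by any slow growth of the variation.

Coefficients of finite variation are classical in the theory of linear differential equations, but the standard results do not apply here. Levinson's theorem \cite{levinson,devinatz} assumes that the limit matrix has distinct eigenvalues, whereas here each basic bicomponent contributes a copy of every marginal eigenvalue. The criteria for slowly varying systems in \cite{gao} assume a uniform stability margin, which is lost as links fade. We do borrow from that theory the idea of a Lyapunov function that depends on the frozen parameter. The main step is to construct one that is Lipschitz in the Laplacian matrix even where the graph becomes disconnected.

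\section{Communication network and time-varying graph}

A graph on the nodes $1,\ldots,N$ is given by weights $a_{ij}\geq0$, $i\neq j$, where $a_{ij}>0$ represents a link from $j$ to $i$. Its Laplacian matrix $L=[\ell_{ij}]$ has entries $\ell_{ij}=-a_{ij}$ for $i\neq j$ and zero row sums. We call $L$ \emph{rooted} if the graph has a directed spanning tree. We use the maximum norm for vectors and the induced norm for matrices, so row stochastic matrices have norm one.

A \emph{basic bicomponent} is a strongly connected component that receives no links from outside. Every node can be reached from one. If the basic bicomponents are $\mathcal{B}_1,\ldots,\mathcal{B}_k$, then after reordering the nodes
\[
L=\begin{pmatrix}
L_0&L_{0,1}&\cdots&L_{0,k}\\
&L_1&&\\
&&\ddots&\\
&&&L_k
\end{pmatrix}
\]
with $L_0$ invertible \cite{wu-book,ssl}. For a node $j$ outside the basic bicomponents, let $\beta_{j,i}$ be the $j$th entry of $-L_0^{-1}L_{0,i}\one$. For the other nodes, let $\beta_{j,i}=1$ if $j\in\mathcal{B}_i$ and $\beta_{j,i}=0$ otherwise. Then $\beta_{j,i}\geq0$, $\sum_i\beta_{j,i}=1$, and
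\begin{equation}\label{kerL}
\ker L=\Bigl\{\xi\in\C^N:\ \xi_j=\sum_{i=1}^k\beta_{j,i}\gamma_i\text{ for all }j,\text{ for some }\gamma\in\C^k\Bigr\}.
\end{equation}
The eigenvalue $0$ of $L$ is semisimple, and the other eigenvalues have positive real part. The next estimate is uniform over all graphs of a given size.

\begin{lemma}\label{lem:lap}
If $M$ is an $N\times N$ Laplacian matrix, $\sigma\neq0$ and $|\arg\sigma|\leq\frac{\pi}{2}+\frac{\pi}{2N}$, then
\[
\|\sigma(\sigma I+M)^{-1}\|\leq\bigl(\sin\tfrac{\pi}{4N}\bigr)^{-N}.
\]
\end{lemma}

\begin{proof}
By the matrix-forest theorem \cite{forest}, the entries of $F(\sigma)=\sigma\adj(\sigma I+M)$ are polynomials in $\sigma$ with nonnegative coefficients. Since $M\one=0$, each row of $F(\sigma)$ sums to $\det(\sigma I+M)$. Hence
\[
\|F(\sigma)\|\leq\det(|\sigma|I+M)\leq\prod_\lambda(|\sigma|+|\lambda|),
\]
where $\lambda$ runs over the eigenvalues of $M$. By a theorem of Dmitriev and Dynkin, see \cite[Eq.~(4)]{spectra}, the nonzero eigenvalues satisfy $|\arg\lambda|\leq\frac\pi2-\frac\pi N$. The angle between $\sigma$ and $\lambda$ is thus at most $\pi-\frac{\pi}{2N}$, so $|\sigma+\lambda|\geq(|\sigma|+|\lambda|)\sin\frac{\pi}{4N}$. Dividing by $|\det(\sigma I+M)|=\prod_\lambda|\sigma+\lambda|$ gives the result.
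\end{proof}

In continuous time, every Laplacian matrix is called \emph{admissible}. In discrete time, as in \cite{ssl}, the weights entering node $i$ are divided by $1+q_i$, where $q_i$ bounds its weighted in-degree. We absorb this factor into $a_{ij}$ and call $L$ admissible if all $\ell_{ii}<1$.

\begin{definition}
A time-varying network is a function $L(t)$, $t\geq0$, with values in a compact set of admissible Laplacian matrices. In discrete time we put $L(t)=L(\lfloor t\rfloor)$ for noninteger $t$. Its variation is
\[
V(\tau,t)=\sup_{\tau=t_0<\cdots<t_m=t}\ \sum_{l=0}^{m-1}\|L(t_{l+1})-L(t_l)\|.
\]
The network has \textbf{finite variation} if $V(0,\infty)<\infty$. In that case $L_\infty=\lim_{t\to\infty}L(t)$ exists.
\end{definition}

Compactness follows from finite variation in continuous time, and from fixed bounds $q_i$ in discrete time. Nonincreasing weights always have finite variation.

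\section{Scale-free protocols for multi-agent systems}

Consider agents and protocols of the form
\[
\begin{aligned}
x_{i,a}^+&=Ax_{i,a}+Bu_i, &\qquad u_i&=F_cx_{i,c}+G_c\zeta_i,\\
x_{i,c}^+&=A_cx_{i,c}+B_c\zeta_i, & \zeta_i&=\textstyle\sum_{j=1}^N\ell_{ij}(t)y_j,
\end{aligned}
\]
where $x^+$ stands for $\dot x(t)$ or $x(t+1)$. The signal $y_i\in\R^p$ is $Cx_{i,a}$ for a non-collaborative protocol, and consists of $Cx_{i,a}$ and $H_cx_{i,c}$ for a collaborative protocol. With $x_i=(x_{i,a},x_{i,c})$ we obtain the \emph{controlled agent}
\[
x_i^+=\tA x_i+\tB\zeta_i,\quad y_i=\tC x_i,\qquad
\tA=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\quad
\tB=\begin{pmatrix}BG_c\\B_c\end{pmatrix}.
\]
To include heterogeneous MAS, we let node $i$ carry any member $(\tA_i,\tB_i,\tC_i)$ of a finite family $\mathcal{F}$ of such triples with the same $p$. The MAS is \emph{homogeneous} if $\mathcal{F}$ has one member. With the block diagonal matrices $\bA=\diag(\tA_i)$, $\bB=\diag(\tB_i)$ and $\bC=\diag(\tC_i)$, the MAS is
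\begin{equation}\label{mas}
x^+=\bA_{L(t)}x,\qquad \bA_L=\bA+\bB(L\otimes I_p)\bC.
\end{equation}
Solutions may be complex and may start at any time.

\begin{definition}\label{def:sf}
The family $\mathcal{F}$ is \textbf{scale-free} if its members are detectable and $y_i-y_j\to0$ for all $i,j$, for every $N$, every assignment of members to the nodes (with repetition allowed), every fixed rooted admissible $L$, and all initial conditions.
\end{definition}

\begin{remark}\label{rem:det}
The proofs in \cite{ssl} use the criterion that $\tA+\lambda\tB\tC$ is asymptotically stable whenever $\re\lambda>0$, or whenever $|1-\lambda|<1$ in discrete time. This criterion implies Definition \ref{def:sf}.

Suppose that a non-collaborative protocol for identical agents is only known to synchronize the agent states $x_{i,a}$ on rooted networks. In a network of two nodes, start one at zero and the other in the undetectable subspace. Then $\zeta=0$, and synchronization forces the agent component to vanish on that subspace. We can therefore factor this subspace out, and our results still apply to the agent states.
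\end{remark}

We recall the result for fixed networks from \cite[Theorems 2, 4, 6 and 8]{ssl}.

\begin{theorem}\label{thm:old}
Consider a homogeneous MAS that satisfies the criterion in Remark \ref{rem:det}, with a fixed admissible $L$. For each solution there are solutions $x_{1,s},\ldots,x_{k,s}$ of $x^+=\tA x$ such that $x_j-\sum_{i=1}^k\beta_{j,i}x_{i,s}\to0$ for every node $j$.
\end{theorem}

Our aim is to solve the following problem.

\begin{problem}
Determine which scale-free protocols achieve \textbf{weak synchronization}, that is, $\zeta_i(t)\to0$ for all $i$ and all solutions, on every network of finite variation. For these protocols, describe the asymptotic behavior of the agents.
\end{problem}

We first derive some consequences of Definition \ref{def:sf}. Let $\UU$ be the set $\re s\geq0$ in continuous time and the set $|s|\geq1$ in discrete time. Part (b) of the next lemma is a spectral form of the fixed-network results in \cite{ssl,ssl-weak}.

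\begin{lemma}\label{lem:eig}
Let $\mathcal{F}$ be scale-free and $s\in\UU$.
\begin{itemize}
\item[(a)] For each member, $\tC$ is injective on $\ker(sI-\tA)$. The image $Y_s$ is the same for all members.
\item[(b)] For every admissible $L$, we have $\bA_Lx=sx$ if and only if $\bA x=sx$ and $(L\otimes I)\bC x=0$.
\end{itemize}
\end{lemma}

\begin{proof}
If $L$ is rooted and $\bA_Lx=sx$, then the outputs $\tC_ix_i$ are all equal, because $e^{st}$ (or $s^t$) does not tend to zero. We use this observation repeatedly.

(a) Injectivity is detectability. Put any two members on a graph whose only link is $a_{21}=\frac12$. If $v$ is in the kernel of $sI-\tA_2-\frac12\tB_2\tC_2$, the observation applied to $(0,v)$ gives $\tC_2v=0$, and hence $v=0$. This matrix is therefore invertible, so each $v_1\in\ker(sI-\tA_1)$ extends to some $(v_1,v_2)\in\ker(sI-\bA_L)$. The observation gives $\tC_2v_2=\tC_1v_1$, and then $\tA_2v_2=sv_2$. The reverse inclusion follows by symmetry.

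(b) Only necessity needs proof. Each $\mathcal{B}_i$ is a rooted network by itself. So its nodes $j$ have a common output $\gamma_i$ and satisfy $\tA_jx_j=sx_j$, and thus $\gamma_i\in Y_s$. By (a), for every node $j$ there is a unique $\hat x_j\in\ker(sI-\tA_j)$ with $\tC_j\hat x_j=\sum_i\beta_{j,i}\gamma_i$. By \eqref{kerL}, $(L\otimes I)\bC\hat x=0$. Hence $x-\hat x$ belongs to $\ker(sI-\bA_L)$ and vanishes on the basic bicomponents.

Merge all basic bicomponents into one node with zero state, adding the weights of parallel links. The new graph is admissible and rooted, so the observation gives $\bC(x-\hat x)=0$. Thus $(L\otimes I)\bC x=0$ and $\bA x=sx$.
\end{proof}

In particular, all members have the same set $\Omega$ of eigenvalues in $\UU$. For $\mu\in\Omega$, put
\[
\nu=1,\quad\chi_\mu(t)=e^{\mu t}\quad\text{(continuous time)},\qquad
\nu=\mu,\quad\chi_\mu(t)=\mu^t\quad\text{(discrete time)}.
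\]
If $\mu$ is a semisimple eigenvalue of $\tA$ with spectral projection $P_\mu$, we define the normalized \emph{residue} of $G(s)=\tC(sI-\tA)^{-1}\tB$ by
\[
R_\mu=-\nu^{-1}\tC P_\mu\tB=-\nu^{-1}\lim_{s\to\mu}(s-\mu)G(s).
\]

\begin{lemma}\label{lem:res}
For each member of a scale-free family, every $\mu\in\Omega$ lies on the boundary of $\UU$, and the following hold.
\begin{itemize}
\item[(a)] If $\mu$ is semisimple, then $\im R_\mu=Y_\mu$ and the restriction of $R_\mu$ to $Y_\mu$ has only real, positive eigenvalues. In particular, $\C^p=Y_\mu\oplus\ker R_\mu$.
\item[(b)] If $G$ has normal rank at most one, then $\mu$ is a simple eigenvalue of $\tA$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $|\theta|<\frac\pi2$, choose $n$ with $|\theta|<\frac\pi2-\frac\pi n$, and let $S$ be the $n\times n$ cyclic shift. For $a\geq0$ and $a'>0$, the rooted Laplacian matrix $M=a(I-S)+a'(I-\frac1n\one\one^{T})$ has the eigenvalues $a'+a(1-e^{\pm2\pi\ii/n})$. We can choose $a,a'$ so that one of them is $e^{\ii\theta}$. Its eigenvector $u$ is not a multiple of $\one$.

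Let $\lambda=\eps e^{\ii\theta}$, with $\eps>0$ so small that $\eps M$ is admissible. If $(\tA+\lambda\tB\tC)v=sv$ with $s\in\UU$, then $u\otimes v\in\ker(sI-\bA_{\eps M})$ for $n$ copies of this member. Synchronization gives $\tC v=0$, so $v=0$. Hence $\tA+\lambda\tB\tC$ is asymptotically stable. Letting $\eps\to0$ shows that $\mu$ lies on the boundary of $\UU$.

For $\re\lambda>0$, the eigenvalues of $\tA+\lambda\tB\tC$ near $\mu$ are given by Puiseux series, none of which can be constant. Each therefore has the form
\[
s(\lambda)=\mu-\nu b\lambda^{\gamma}+o(|\lambda|^\gamma),\qquad b\neq0,\quad\gamma>0.
\]
Stability implies $\re\bigl((\mu-s(\lambda))/\nu\bigr)>0$ on each of the above rays, so
\begin{equation}\label{arc}
\re\bigl(be^{\ii\gamma\theta}\bigr)\geq0\quad\text{for all }|\theta|<\tfrac\pi2.
\end{equation}
This forces $\gamma\leq1$. If $\gamma=1$, it forces $b$ to be real and positive.

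(a) Clearly $\im R_\mu\subseteq Y_\mu$. The restriction of $P_\mu\tB\tC$ to $\im P_\mu$ is similar, through $\tC$, to $-\nu R_\mu|_{Y_\mu}$. By first-order perturbation theory for a semisimple eigenvalue \cite[Section II.2.3]{kato}, every eigenvalue $\kappa$ of $R_\mu|_{Y_\mu}$ yields a branch $s(\lambda)=\mu-\nu\kappa\lambda+o(|\lambda|)$. If $\kappa=0$, then $\gamma>1$, which is excluded. Thus $\gamma=1$ and $\kappa=b>0$.

(b) Let $d(s)=\det(sI-\tA)$. The rank assumption gives
\[
\det(sI-\tA-\lambda\tB\tC)=d(s)-\lambda d_1(s),\qquad d_1=d\tr G.
\]
Here $d_1(\mu)\neq0$, since otherwise $\mu$ would be an eigenvalue for all $\lambda$. If $\mu$ is a root of $d$ of multiplicity $m$, there are therefore $m$ branches with $\gamma=1/m$, whose coefficients $b$ are the $m$th roots of a nonzero number. For $m\geq2$ these coefficients sum to zero. Then \eqref{arc} holds with equality for every $\theta$, which is impossible.
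\end{proof}

\begin{definition}
A scale-free family satisfies the \textbf{residue condition} if
\begin{itemize}
\item each $\tA$ is neutrally stable, that is, every $\mu\in\Omega$ is semisimple, and
\item for each $\mu\in\Omega$, the residues $R_\mu$ of all members have a common basis of eigenvectors.
\end{itemize}
For a homogeneous MAS, the second item says that each $R_\mu$ is diagonalizable.
\end{definition}

\section{Fault tolerance of scale-free protocols}

In this section $\mathcal{F}$ is scale-free and satisfies the residue condition. For each $\mu\in\Omega$, fix a common basis of eigenvectors. By Lemma \ref{lem:res}(a), the basis vectors lying in $Y_\mu$ span $Y_\mu$, and the others span the kernel of every residue at $\mu$.

A \emph{mode} is a pair $\alpha=(\mu,w)$, where $\mu\in\Omega$ and $w$ is a basis vector in $Y_\mu$. We write $\chi_\alpha=\chi_\mu$. Let $\kappa_{i,\alpha}>0$ be the eigenvalue of the residue of node $i$ that belongs to $w$, and let $v_{i,\alpha}$ be the unique vector in $\ker(\mu I-\tA_i)$ with $\tC_iv_{i,\alpha}=w$. To each mode we associate the first-order consensus system
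\begin{equation}\label{cons}
\dot\xi_\alpha=-K_\alpha L(t)\xi_\alpha,\qquad K_\alpha=\diag(\kappa_{1,\alpha},\ldots,\kappa_{N,\alpha}).
\end{equation}
We use this differential equation for discrete-time MAS as well. Since $K_\alpha L(t)$ is a Laplacian matrix, the transition matrix $\Psi_\alpha(t,\tau)$ of \eqref{cons} is row stochastic for $t\geq\tau$.

\begin{theorem}\label{thm:main}
Consider a continuous- or discrete-time MAS \eqref{mas} whose controlled agents belong to a scale-free family satisfying the residue condition. Let the network have finite variation and take values in a compact set $\mathcal{L}$ of admissible Laplacian matrices.
\begin{itemize}
\item[(a)] All solutions are bounded. More precisely, with $c$ depending only on the $N$ controlled agents and on $\mathcal{L}$,
\begin{equation}\label{bound}
\|x(t)\|\leq c\,e^{cV(\tau,t)}\|x(\tau)\|,\qquad t\geq\tau.
\end{equation}
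\item[(b)] For every solution $x$ of \eqref{mas} there are solutions $\xi_\alpha$ of \eqref{cons} such that
\begin{equation}\label{equiv}
x_j(t)-\sum_\alpha\chi_\alpha(t)\,\xi_{\alpha,j}(t)\,v_{j,\alpha}\to0,\qquad j=1,\ldots,N.
\end{equation}
Conversely, for every choice of solutions $\xi_\alpha$ there is a solution $x$ satisfying \eqref{equiv}.
\item[(c)] Weak synchronization is achieved. Let $\mathcal{B}_i$ and $\beta_{j,i}$ be the basic bicomponents and the weights of $L_\infty$, and pick any $j_i\in\mathcal{B}_i$. Then
\begin{equation}\label{convex}
y_j(t)-\sum_{i=1}^k\beta_{j,i}\,y_{j_i}(t)\to0,\qquad j=1,\ldots,N.
\end{equation}
For a homogeneous MAS, \eqref{convex} also holds with states in place of outputs.
\item[(d)] If in addition $\int_0^\infty\|L(t)-L_\infty\|\,dt<\infty$, then each $x_j$ approaches a solution of $x^+=\tA_jx$.
\end{itemize}
\end{theorem}

For a homogeneous MAS and constant $L$, parts (c) and (d) give the conclusion of Theorem \ref{thm:old}. The proof uses two lemmas on fixed networks. Below, $c$ denotes constants that may change from line to line but are uniform over $\mathcal{L}$.

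\subsection{Fixed networks}

Fix $\mu\in\Omega$. Let $\bP$ be the spectral projection of $\bA$ at $\mu$, and let $\Delta=\bA_L-\mu I$. For a mode $\alpha=(\mu,w)$, let $f_\alpha$ be the row vector dual to $w$ in the chosen basis of $\C^p$, and put $J_\alpha=(I_N\otimes f_\alpha)\bC$.

\begin{lemma}\label{lem:local}
For all $L\in\mathcal{L}$, all $x$ and all modes $\alpha$ at $\mu$,
\begin{align}
\|(I-\bP)x\|&\leq c\|\Delta x\|,\label{loc1}\\
\|J_\alpha\Delta x+\nu K_\alpha LJ_\alpha x\|&\leq c\|\Delta^2x\|,\label{loc2}\\
\|(sI-\bA_L)^{-1}\|&\leq c/|s-\mu|\qquad\text{for }s\in\UU,\ 0<|s-\mu|\leq1/c.\label{loc3}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi$ project $\C^p$ onto the common kernel of the residues along $Y_\mu$. The matrix $Q=I_N\otimes\Pi$ commutes with $L\otimes I$, and $\bC$ maps $\im\bP$ bijectively onto $\ker Q$. On $\ker\bP\times\C^{Np}$ define
\[
\Gamma_L(x',\zeta)=\Bigl((\bA-\mu I)x'+\bB\zeta,\ \ Q\bigl(\zeta-(L\otimes I)\bC x'\bigr)\Bigr).
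\]
Suppose that $\Gamma_L(x',\zeta)=0$. Applying $\bC\bP$ to the first component gives $\bC\bP\bB\zeta=0$, so $Q\zeta=\zeta$. Choose $x\in x'+\im\bP$ with $\bC x=Q\bC x'$. The second component gives $\zeta=(L\otimes I)\bC x$, and then the first gives $\Delta x=0$. By Lemma \ref{lem:eig}(b), $\zeta=0$ and $x\in\im\bP$, so $x'=0$.

Thus $\Gamma_L$ is injective. By compactness, it is bounded below uniformly over $\mathcal{L}$. For arbitrary $x$ we have
\[
\Gamma_L\bigl((I-\bP)x,(L\otimes I)\bC x\bigr)=(\Delta x,0),
\]
which proves \eqref{loc1}.

Since $\bP(\bA-\mu I)=0$ and $f_\alpha$ is a left eigenvector of each residue,
\[
J_\alpha\bP\Delta=(I\otimes f_\alpha)\bC\bP\bB(L\otimes I)\bC=-\nu K_\alpha LJ_\alpha.
\]
The left-hand side of \eqref{loc2} is therefore $\|J_\alpha(I-\bP)\Delta x\|$. Applying \eqref{loc1} to $\Delta x$ proves \eqref{loc2}.

Finally, write $s=\mu+\nu\sigma$ and $g=(sI-\bA_L)x$. The condition $s\in\UU$ means $\re\sigma\geq0$ in continuous time and $\re\sigma\geq-|\sigma|^2/2$ in discrete time. For small $|\sigma|$, it places $\sigma$ in the sector of Lemma \ref{lem:lap}. We have
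\[
\Delta x=\nu\sigma x-g,\qquad\Delta^2x=\nu^2\sigma^2x-(\nu\sigma I+\Delta)g.
\]
Hence \eqref{loc2} gives $\|(\sigma I+K_\alpha L)J_\alpha x\|\leq c(|\sigma|^2\|x\|+\|g\|)$. The maps $J_\alpha$ at $\mu$ are jointly injective on $\im\bP$. By Lemma \ref{lem:lap} and \eqref{loc1},
\[
\|x\|\leq c\Bigl(\max_\alpha\|J_\alpha x\|+\|(I-\bP)x\|\Bigr)\leq c\bigl(|\sigma|\|x\|+\|g\|/|\sigma|\bigr).
\]
For small $|\sigma|$ the term $c|\sigma|\|x\|$ can be absorbed on the left, which proves \eqref{loc3}.
\end{proof}

Define the real polynomial $\varphi(s)=\prod_{\mu\in\Omega}(s-\mu)^2$ and the seminorm
\[
W_L(x)=\int_0^\infty\|\varphi(\bA_L)e^{t\bA_L}x\|\,dt
\qquad\text{or}\qquad
W_L(x)=\sum_{t=0}^\infty\|\varphi(\bA_L)\bA_L^tx\|
\]
in continuous or discrete time respectively. The roots of $\varphi$ are taken double in order to make $W_L$ Lipschitz in $L$.

\begin{lemma}\label{lem:lip}
For all $L,M\in\mathcal{L}$ and all $x$,
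\[
W_L(x)\leq c\|x\|,\qquad|W_L(x)-W_M(x)|\leq c\|L-M\|\|x\|.
\]
\end{lemma}

\begin{proof}
Let $S_L(s)=(sI-\bA_L)^{-1}$ and $T_L(s)=\varphi(\bA_L)S_L(s)$. By Lemma \ref{lem:eig}(b), these are defined on $\UU\setminus\Omega$. We claim that on this set
\begin{equation}\label{hinf}
\|T_L(s)\|\leq c,\qquad\|T_L(s)-T_M(s)\|\leq c\|L-M\|.
\end{equation}
Put $\varrho=1+\max_{L\in\mathcal{L}}\|\bA_L\|$. For $|s|\geq\varrho$ we have $\|S_L(s)\|\leq1$, and the claim follows from $S_L-S_M=S_L(\bA_L-\bA_M)S_M$.

For $|s|\leq\varrho$, estimate \eqref{loc3} near $\Omega$ and compactness away from $\Omega$ give $\|S_L(s)\|\leq c|\varphi(s)|^{-1/2}$. With the polynomial $\psi(s,z)=(\varphi(s)-\varphi(z))/(s-z)$ we have
\begin{align*}
T_L(s)&=\varphi(s)S_L(s)-\psi(s,\bA_L),\\
T_L(s)-T_M(s)&=\varphi(s)S_L(s)(\bA_L-\bA_M)S_M(s)-\psi(s,\bA_L)+\psi(s,\bA_M).
\end{align*}
This proves \eqref{hinf}. In particular, $T_L$ has no poles in $\UU$.

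We now use a known inequality, see \cite{boyd} for discrete time and \cite[Chapter 4]{zdg} for continuous time. If a real, strictly proper, stable scalar transfer function has degree at most $m$, then the $L^1$ (or $\ell^1$) norm of its impulse response is at most $2m+1$ times its $H_\infty$ norm. The entries of $T_L$ and $T_L-T_M$ have degree at most twice the dimension of $x$. The impulse response of $T_L$ is $\varphi(\bA_L)e^{t\bA_L}$, or $\varphi(\bA_L)\bA_L^t$ delayed by one step. Applying the inequality to each entry and using \eqref{hinf} proves the lemma.
\end{proof}

\subsection{Time-varying networks}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a mode $\alpha=(\mu,w)$, define
\[
e_\mu(s)=\prod_{\mu'\in\Omega\setminus\{\mu\}}\Bigl(\frac{s-\mu'}{\mu-\mu'}\Bigr)^2,\qquad
Z_\alpha(L)=J_\alpha e_\mu(\bA_L),\qquad
E_\alpha\xi=(\xi_1v_{1,\alpha},\ldots,\xi_Nv_{N,\alpha}).
\]
Let $\mathcal{N}_L=\ker\varphi(\bA_L)$. By \eqref{loc3}, each $\mu\in\Omega$ is a semisimple eigenvalue of $\bA_L$. Lemma \ref{lem:eig}(b) then shows that $\bA_L$ is asymptotically stable on an invariant complement of $\mathcal{N}_L$, and that
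\begin{equation}\label{center}
\mathcal{N}_L=\Bigl\{x=\sum_\alpha E_\alpha\xi_\alpha:\ \xi_\alpha\in\ker L\Bigr\},\qquad Z_\alpha(L)x=\xi_\alpha\ \text{ for such }x.
\end{equation}

\emph{Step 1: a Lyapunov norm for fixed $L$.} Apply \eqref{loc2} to $e_\mu(\bA_L)x$. Since $(s-\mu)^2e_\mu(s)$ is a constant multiple of $\varphi(s)$,
\begin{equation}\label{defect}
\|Z_\alpha(L)\bA_Lx-(\mu I-\nu K_\alpha L)Z_\alpha(L)x\|\leq c\|\varphi(\bA_L)x\|.
\end{equation}
In discrete time we may replace $\mu I-\nu K_\alpha L=\mu(I-K_\alpha L)$ in \eqref{defect} by $\mu e^{-K_\alpha L}$. Indeed, \eqref{loc2} applied to $\Delta x$ gives $\|K_\alpha LJ_\alpha\Delta x\|\leq c\|\Delta^2x\|$. Multiplying the vector in \eqref{loc2} by $K_\alpha L$ then gives $\|(K_\alpha L)^2J_\alpha x\|\leq c\|\Delta^2x\|$. This suffices, because $(e^{-z}-1+z)/z^2$ is an entire function.

The matrices $e^{-tK_\alpha L}$ have norm one and $|\chi_\alpha|=1$. By variation of constants, there is thus a constant $c_0>0$ such that all solutions of $x^+=\bA_Lx$ satisfy, for $t\geq\tau$,
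\begin{equation}\label{frozen}
\bigl\|Z_\alpha(L)x(t)-\chi_\alpha(t-\tau)e^{-(t-\tau)K_\alpha L}Z_\alpha(L)x(\tau)\bigr\|
\leq c_0\bigl[W_L(x(\tau))-W_L(x(t))\bigr].
\end{equation}
Consequently
\[
U_L(x)=\max_\alpha\|Z_\alpha(L)x\|+c_0W_L(x)
\]
is nonincreasing along these solutions. The maximum is taken to be zero if $\Omega$ is empty.

If $U_L(x)=0$, then $x\in\mathcal{N}_L$, and $x=0$ by \eqref{center}. So $U_L$ is a norm. By Lemma \ref{lem:lip}, and since $Z_\alpha(L)$ is polynomial in $L$, we have $|U_L(x)-U_M(x)|\leq c\|L-M\|\|x\|$. Compactness now gives
\begin{equation}\label{norms}
c^{-1}\|x\|\leq U_L(x)\leq c\|x\|,\qquad U_M(x)\leq e^{c\|L-M\|}U_L(x).
\end{equation}

\emph{Step 2: varying $L$.} Suppose first that $L$ is constant on each interval $[t_l,t_{l+1})$ of a partition $\tau=t_0<\cdots<t_m=t$. This always holds in discrete time. The norm $U_{L(\cdot)}(x(\cdot))$ does not increase between the jumps, and \eqref{norms} bounds its growth at each jump. This proves \eqref{bound}.

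Put $z_l=Z_\alpha(L(t_l))x(t_l)$ and $W_l=W_{L(t_l)}(x(t_l))$. By \eqref{frozen} and Lemma \ref{lem:lip},
\begin{multline*}
\|z_{l+1}-\chi_\alpha(t_{l+1}-t_l)\Psi_\alpha(t_{l+1},t_l)z_l\|\\
\leq c_0(W_l-W_{l+1})+c\|L(t_{l+1})-L(t_l)\|\|x(t_{l+1})\|.
\end{multline*}
Since $\|\Psi_\alpha\|=1$, these errors add without amplification, and the terms $W_l$ telescope. With $V=V(\tau,t)$ we obtain
\begin{multline}\label{tele}
\bigl\|Z_\alpha(L(t))x(t)-\chi_\alpha(t-\tau)\Psi_\alpha(t,\tau)Z_\alpha(L(\tau))x(\tau)\bigr\|\\
\leq c_0W_{L(\tau)}(x(\tau))+cVe^{cV}\|x(\tau)\|.
\end{multline}

For a general continuous-time network, sample $L$ on partitions of $[\tau,t]$ with mesh tending to zero. The resulting step functions take values in $\mathcal{L}$, have variation at most $V$, and agree with $L$ at $\tau$ and $t$. They converge to $L$ at its points of continuity, and hence in $L^1$. The solutions and transition matrices therefore converge, and \eqref{bound} and \eqref{tele} pass to the limit. This proves (a).

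\emph{Step 3: comparison from a late starting time.} From here on, $c$ may depend on the network, but not on $\tau$ or on the solution. Let $\mathcal{N}=\mathcal{N}_{L_\infty}$. For a solution on $[\tau,\infty)$, put
\[
\eta=\dist(x(\tau),\mathcal{N})+V(\tau,\infty)\|x(\tau)\|.
\]
By (a), $x^+=\bA_{L_\infty}x+d$, where $\|d(t)\|\leq c\eta$ for $t\geq\tau$ and $d(t)\to0$. Projecting onto the stable complement of $\mathcal{N}$ gives
\begin{equation}\label{near}
\dist(x(t),\mathcal{N})\leq c\eta\quad(t\geq\tau),\qquad\dist(x(t),\mathcal{N})\to0.
\end{equation}
Both $W_{L_\infty}(x)$ and $\|x-\sum_\alpha E_\alpha Z_\alpha(L_\infty)x\|$ are seminorms that vanish on $\mathcal{N}$, so they are at most $c\dist(x,\mathcal{N})$. Replacing $L(t)$ and $L(\tau)$ by $L_\infty$ in the factors $Z_\alpha$ and $W$ of \eqref{tele} costs at most $c\eta$. Hence
\begin{equation}\label{shadow}
\sup_{t\geq\tau}\Bigl\|x(t)-\sum_\alpha\chi_\alpha(t-\tau)E_\alpha\Psi_\alpha(t,\tau)Z_\alpha(L_\infty)x(\tau)\Bigr\|\leq c\eta.
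\end{equation}
Solutions of \eqref{cons} are bounded. The projection argument used for \eqref{near}, applied to $-K_\alpha L_\infty$, therefore also gives
\begin{equation}\label{xinear}
\dist(\xi_\alpha(t),\ker L_\infty)\to0.
\end{equation}

\emph{Step 4: asymptotic equivalence.} Consider the bounded functions defined for all large $t$, modulo those that tend to zero, with norm $\limsup_{t\to\infty}\|\cdot\|$. Let $\mathcal{X}_1$ consist of the classes of solutions of \eqref{mas}. Let $\mathcal{X}_2$ consist of the classes of the functions $\hat x=\sum_\alpha\chi_\alpha E_\alpha\xi_\alpha$, where the $\xi_\alpha$ solve \eqref{cons}. Any finitely many solutions are defined on a common half-line and are determined by their values at its endpoint. So $\mathcal{X}_1$ and $\mathcal{X}_2$ are finite-dimensional subspaces, and hence closed.

For a fixed solution $x$, \eqref{near} shows that $\eta\to0$ as $\tau\to\infty$. By \eqref{shadow}, its class lies in the closure of $\mathcal{X}_2$. Thus $\mathcal{X}_1\subseteq\mathcal{X}_2$.

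Conversely, given $\hat x$, take the solution with $x(\tau)=\hat x(\tau)$. By \eqref{xinear} and \eqref{center}, both $\eta$ and $Z_\alpha(L_\infty)\hat x(\tau)-\chi_\alpha(\tau)\xi_\alpha(\tau)$ tend to zero as $\tau\to\infty$. By \eqref{shadow}, so does $\sup_{t\geq\tau}\|x(t)-\hat x(t)\|$. Thus $\mathcal{X}_2\subseteq\mathcal{X}_1$, which proves (b).

\emph{Step 5: the limit graph.} By \eqref{xinear} and \eqref{kerL}, $\xi_{\alpha,j}-\sum_i\beta_{j,i}\xi_{\alpha,j_i}\to0$. Since $\tC_jv_{j,\alpha}=w$ does not depend on $j$, \eqref{equiv} gives \eqref{convex}. In the homogeneous case $v_{j,\alpha}$ itself does not depend on $j$, which gives the statement for states. Moreover, $(L_\infty\otimes I)y\to0$ and $y$ is bounded, so $\zeta=(L(t)\otimes I)y\to0$. This proves (c).

Let $P_0$ be the spectral projection of $K_\alpha L_\infty$ at zero. Then $P_0\dot\xi_\alpha=-P_0K_\alpha(L(t)-L_\infty)\xi_\alpha$, which is integrable under the assumption of (d). Together with \eqref{xinear}, this shows that $\xi_\alpha$ converges. Now (d) follows from \eqref{equiv}.
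\end{proof}

A link that is absent from $L_\infty$ may still synchronize two agents if it fades slowly enough. Part (b) reduces this question to first-order consensus. Following \cite{ht}, call the network \emph{cut-balanced} if there is a constant $\gamma$ such that
\[
\sum_{i\in S,\,j\notin S}a_{ij}(t)\leq\gamma\sum_{i\in S,\,j\notin S}a_{ji}(t)
\]
for all $t$ and all sets $S$ of nodes. Undirected and weight-balanced networks are examples.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, $y_i-y_j\to0$ for all solutions of \eqref{mas} if and only if $\xi_{\alpha,i}-\xi_{\alpha,j}\to0$ for all modes $\alpha$ and all solutions of \eqref{cons}.

Suppose in addition that the network is cut-balanced and $\Omega\neq\emptyset$. Then each $x_j$ approaches a solution of $x^+=\tA_jx$. Moreover, $y_i-y_j\to0$ for all solutions if and only if $i$ and $j$ lie in the same connected component of the graph of links whose weights have infinite integral.
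\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:main}(b), whose converse part we apply to one mode at a time. By \cite[Theorem 1]{ht}, all solutions of a cut-balanced first-order system with bounded weights converge, and two nodes always have equal limits exactly when they lie in the same component of the stated graph. Multiplication by $K_\alpha$ preserves both cut-balance and that graph. The remaining claims now follow from \eqref{equiv}.
\end{proof}

\section{Non-collaborative and collaborative protocols}

\subsection{Scale-free non-collaborative protocols}

For the single-input single-output agents of \cite{ssl}, and somewhat more generally, the residue condition need not be checked.

\begin{theorem}\label{thm:noncol}
Consider a continuous- or discrete-time MAS with scale-free non-collaborative linear protocols. Assume that either
\begin{itemize}
\item the MAS is homogeneous and the agent has one input or one output, or
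\item the MAS is heterogeneous and each agent has one output.
\end{itemize}
Then the residue condition holds, and the conclusions of Theorem \ref{thm:main} hold on every network of finite variation.
\end{theorem}

\begin{proof}
The transfer matrix $G$ is the product of those of the agent and the protocol, so its normal rank is at most one. By Lemma \ref{lem:res}(b), each $\mu\in\Omega$ is simple, and therefore $\dim Y_\mu=1$. Since $\C^p=Y_\mu\oplus\ker R_\mu$, the residue is diagonalizable. This settles the first case. In the second case all residues are scalars.
\end{proof}

\subsection{Scale-free collaborative and multivariable protocols}

On fixed networks, collaborative and non-collaborative protocols have the same fault-tolerant properties \cite{ssl}. Under gradual faults, a vector signal $y_i$ can make a difference. The next theorem applies to both kinds of protocol.

\begin{theorem}\label{thm:col}
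For a homogeneous continuous- or discrete-time MAS with a scale-free linear protocol, the following are equivalent.
\begin{itemize}
\item[(i)] The matrix $\tA$ is neutrally stable and $R_\mu$ is diagonalizable for every $\mu\in\Omega$.
\item[(ii)] Weak synchronization is achieved on every network of finite variation.
\item[(iii)] The signal $\zeta$ is bounded for every solution on every network with at most six nodes and nonincreasing weights.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii), which clearly implies (iii). Assume that (i) fails. We first construct an unbounded solution on at most four nodes with nonincreasing weights.

If $\tA$ is not neutrally stable, one isolated node suffices. Otherwise, by Lemma \ref{lem:res}(a), there is a $\mu\in\Omega$ for which $K=R_\mu|_{Y_\mu}$ is not diagonalizable. Then there are $\kappa>0$ and linear functionals $r_0\neq0$ and $r_1$ on $Y_\mu$ with
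\[
r_0K=\kappa r_0,\qquad r_1K=\kappa r_1+r_0.
\]
Take four nodes and put $z_i(t)=\chi_\mu(t)^{-1}\tC P_\mu x_i(t)\in Y_\mu$.

\emph{Step 1: moves.} A move $(i,j,T)$ with parameter $0<\eps\leq\frac14$ lasts $\lceil T/\eps\rceil$ units of time. During the move $a_{ij}=\eps$, and all other weights equal $\eps^2$. Let $x^0$ be the state at its start. We claim that $\|x\|=O(\|x^0\|)$ during the move, and that its effect on $z$ is
\begin{equation}\label{move}
z_i\leftarrow z_j+e^{-TK}(z_i-z_j),\qquad z_l\leftarrow z_l\quad(l\neq i),
\end{equation}
up to an error $O(\eps\|x^0\|)$. The implied constants may depend on $T$.

Let $M$ be the Laplacian matrix of a unit link from $j$ to $i$, and let $F=M\otimes\tB\tC$. Then $\bA_L=\bA+\eps F+O(\eps^2)$. Since $\bA$ is neutrally stable, Gronwall's inequality gives the bound on $x$. Choose $D$ with $D(\bA-\mu I)=I-\bP$, where $\bP=I\otimes P_\mu$, and put $H=\bC\bP(I-\eps FD)$. Then
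\[
H(\bA_L-\mu I)=\eps\,\bC\bP F\bP+O(\eps^2)=-\eps\nu(M\otimes K)H+O(\eps^2).
\]
Over $\lceil T/\eps\rceil$ units of time, $\chi_\mu^{-1}Hx$ is therefore multiplied by $e^{-TM\otimes K}$, up to $O(\eps\|x^0\|)$. Since $H=\bC\bP+O(\eps)$, this proves \eqref{move}.

Along a sequence of moves, the weights are nonincreasing provided that each parameter is at most the square of the previous one. The eigenvalues of $K$ are positive, so for $T\to\infty$ the map \eqref{move} tends to the copy operation $z_i\leftarrow z_j$. From a given state, any finite sequence of copies and maps \eqref{move} can thus be carried out with any desired accuracy, using nonincreasing weights below any given positive level. We first choose large values of $T$ for the copies, and then choose all parameters small enough.

\emph{Step 2: amplification.} We use an analogue of the tribes construction of Ben-Or and Linial \cite{tribes}; compare its use with bounded memory in \cite{coin}. For $n\geq2$, let $T=(\log n)/\kappa$. Copy $z_3\leftarrow z_2$, and then repeat $n$ times the three operations
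\[
z_4\leftarrow z_1,\qquad\text{the move }(4,3,T),\qquad z_3\leftarrow z_4.
\]
Without errors, $z_1$ and $z_2$ do not change, and each round multiplies $z_3-z_1$ by $I-e^{-TK}$. At the end $z_3-z_1=g(K)(z_2-z_1)$, where $g(s)=(1-e^{-Ts})^n$. We have
\[
r_1g(K)=g(\kappa)r_1+g'(\kappa)r_0,\qquad 0\leq g(\kappa)\leq1,\qquad
g'(\kappa)=T\bigl(1-\tfrac1n\bigr)^{n-1}\geq\frac{\log n}{e\kappa}.
\]
Hence, from any state with $r_0(z_2-z_1)\neq0$, finitely many moves make $\|z_3-z_1\|$ as large as we wish while keeping $r_0(z_2-z_1)\neq0$. Repeating this produces a network with nonincreasing weights and an unbounded solution. Its real or imaginary part is an unbounded real solution.

\emph{Step 3: an unbounded network signal.} Some output $y_j$ of the unbounded solution is unbounded. Otherwise $y$ and $\zeta$ would be bounded, and by detectability so would $x$. Add a node $o$ with zero state and no incoming links, and a node $q$ with $a_{qo}=\frac14$ and $a_{qj}=\delta(t)$, where $\delta(0)=\frac14$. These nodes do not affect the others, and
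\[
\zeta_q=\tfrac14y_q+\delta\,(y_q-y_j).
\]
At a time $t$ we may keep the current value $\delta$ or halve it. The state at time $t$ does not depend on this choice. If $\zeta'$ and $\zeta''$ are the two resulting values of $\zeta_q(t)$, then
\[
y_j(t)=4(2\zeta''-\zeta')-\frac2\delta(\zeta'-\zeta'').
\]
Put $t_0=0$. For $m=1,2,\ldots$, keep $\delta$ fixed until a time $t_m\geq t_{m-1}+1$ with $\|y_j(t_m)\|>(12+4/\delta)m$. One of the two choices then gives $\|\zeta_q(t_m)\|>m$, and we make that choice. The weight $\delta$ is nonincreasing and $\zeta_q$ is unbounded, so (iii) fails.
\end{proof}

\section{Examples}

We give three continuous-time examples that mark the limits of Theorem \ref{thm:main}.

\subsection{Failure of the residue condition}

Consider planar integrators $\dot x_i=u_i$, $y_i=x_i$, with the protocol
\[
u_i=-\begin{pmatrix}1&1\\0&\gamma\end{pmatrix}\zeta_i,\qquad\gamma>0.
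\]
It is scale-free, so Theorem \ref{thm:old} applies for every $\gamma$. The residue $R_0$ is the displayed gain matrix. By Theorem \ref{thm:col}, the protocol tolerates all faults of finite variation exactly when $\gamma\neq1$. For $\gamma=1$, merely weakening links can make the states unbounded.

For double integrators, $\tA$ is never neutrally stable. Hence no scale-free collaborative linear protocol for identical double integrators tolerates all networks with nonincreasing weights.

\subsection{Agents that approach no free trajectory}

Take three single integrators $\dot x_i=-\zeta_i$. Nodes $1$ and $2$ have no incoming links and have states $0$ and $1$. Start with $a_{31}=2$ and $a_{32}=1$, and divide these weights alternately by $4$, beginning with $a_{31}$. The equilibrium of node $3$ alternates between $\frac13$ and $\frac23$. If the faults are far enough apart, $x_3$ has no limit. So the conclusion of Theorem \ref{thm:main}(d) does not follow from finite variation alone, and the free trajectories of Theorem \ref{thm:old} must in general be replaced by \eqref{equiv}.

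\subsection{Slowly diverging variation}

Identify $\R^2$ with $\C$ and consider the harmonic oscillators
\[
\dot x_j=\ii x_j+u_j,\qquad y_j=\re x_j,\qquad u_j=-\zeta_j.
\]
The characteristic polynomial of $\tA+\lambda\tB\tC$ is $s^2+\lambda s+1$. It is stable for $\re\lambda>0$, because $\re(s+1/s)$ has the sign of $\re s$. Thus Theorem \ref{thm:noncol} applies. Static coupling is known to fail on some time-varying networks \cite{scardovi}. We show that here it fails even for convergent weights whose variation diverges arbitrarily slowly.

Let $\eps_m>0$ be any nonincreasing sequence with $\eps_m\to0$ and $\sum_m\eps_m=\infty$. Take a ring of seven nodes, and put $\rho_j=e^{2\pi\ii j/7}$ and $h=|\rho_{j+1}-\rho_j|=2\sin\frac\pi7<1$. For $l=j\pm1$, choose $\theta_{jl}$ such that $e^{\ii\theta_{jl}}\overline{(\rho_l-\rho_j)}=h\rho_j$, and set
\[
a_{jl}(t)=2\eps_m\bigl(1+\cos(2t+\theta_{jl})\bigr),\qquad m\pi\leq t<(m+1)\pi.
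\]
The variables $w_j=e^{-\ii t}x_j$ satisfy
\[
\dot w_j=\tfrac12\sum_{l=j\pm1}a_{jl}(t)\Bigl[(w_l-w_j)+e^{-2\ii t}\,\overline{(w_l-w_j)}\Bigr].
\]
The transition map over the $m$th period is therefore $I+\pi\eps_mH+O(\eps_m^2)$, where $H$ is the real-linear map
\[
(Hw)_j=\sum_{l=j\pm1}\Bigl[(w_l-w_j)+\tfrac12e^{\ii\theta_{jl}}\,\overline{(w_l-w_j)}\Bigr].
\]
Since $\rho_{j-1}+\rho_{j+1}-2\rho_j=-h^2\rho_j$, we have $H\rho=(h-h^2)\rho$.

View $H$ as a real $14\times14$ matrix. Choose $0<\gamma<h-h^2$ such that no two eigenvalues of $H-\gamma I$, equal or not, sum to zero. Let $X$ be the symmetric solution of
\[
(H-\gamma I)^TX+X(H-\gamma I)=I,
\]
and put $Q(w)=w^TXw$. Then $Q(\rho)>0$, and for all large $m$,
\[
Q\bigl(w((m+1)\pi)\bigr)\geq(1+2\pi\gamma\eps_m)\,Q\bigl(w(m\pi)\bigr),
\]
because the term $\pi\eps_mw^Tw$ dominates the terms of order $\eps_m^2$. A solution with $w(m\pi)=\rho$ for a large $m$ is therefore unbounded. Step 3 in the proof of Theorem \ref{thm:col} adds two nodes and makes $\zeta$ unbounded as well.

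All weights of this network converge, and $V(0,t)=O\bigl(1+\sum_{m\leq t/\pi}\eps_m\bigr)$. By the choice of $\eps_m$, this bound can be made to diverge as slowly as we like.

\section{Conclusion}

The fault tolerance of scale-free linear protocols extends from fixed networks to directed networks of finite variation under a residue condition. The MAS then behaves asymptotically like finitely many first-order consensus systems. The condition is automatic for non-collaborative protocols with single-input single-output agents, and it is necessary for homogeneous MAS.

Two questions remain open. Our constants depend on the number of agents, and we have not determined their optimal growth. We also do not know whether the residue condition is necessary for heterogeneous MAS with vector signals.

\begin{thebibliography}{99}

\bibitem{spectra} R.~Agaev and P.~Chebotarev. On the spectra of nonsymmetric Laplacian matrices. \emph{Linear Algebra Appl.}, 399:157--168, 2005.

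\bibitem{barkai} G.~Barkai and I.-C. Mor\u{a}rescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

\bibitem{tribes} M.~Ben-Or and N.~Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{Proc. 26th IEEE FOCS}, 1985.

\bibitem{boyd} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems \& Control Letters}, 9:1--6, 1987.

\bibitem{coin} J.~Brody and E.~Verbin. The coin problem and pseudorandomness for branching programs. In \emph{Proc. 51st IEEE FOCS}, 2010.

\bibitem{forest} P.~Chebotarev and R.~Agaev. Forest matrices around the Laplacian matrix. \emph{Linear Algebra Appl.}, 356:253--274, 2002.

\bibitem{cicolani} C.~Cicolani, E.~Continelli, and C.~Pignotti. Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs. arXiv:2608.27263, 2026.

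\bibitem{devinatz} A.~Devinatz. An asymptotic theorem for systems of linear differential equations. \emph{Trans. Amer. Math. Soc.}, 160:353--363, 1971.

\bibitem{gao} X.~Gao, D.~Liberzon, J.~Liu, and T.~Ba\c{s}ar. Unified stability criteria for slowly time-varying and switched linear systems. \emph{Automatica}, 96:110--120, 2018.

\bibitem{ht} J.~M. Hendrickx and J.~N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control}, 58:214--218, 2013. Extended version: arXiv:1102.2361.

\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.

\bibitem{levinson} N.~Levinson. The asymptotic nature of solutions of linear systems of differential equations. \emph{Duke Math. J.}, 15:111--126, 1948.

\bibitem{lns-book} Z.~Liu, D.~Nojavanzadeh, and A.~Saberi. \emph{Cooperative Control of Multi-agent Systems: A Scale-Free Protocol Design}. Springer, 2022.

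\bibitem{lss-tac} Z.~Liu, A.~Saberi, and A.~A. Stoorvogel. Scale-free non-collaborative linear protocol design for a class of homogeneous multi-agent systems. Preprint, 2023.

\bibitem{martin} S.~Martin and A.~Girard. Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. arXiv:1105.2755, 2011.

\bibitem{qin} J.~Qin, Q.~Ma, X.~Yu, and L.~Wang. On synchronization of dynamical systems over directed switching topologies: An algebraic and geometric perspective. arXiv:1807.07840, 2018.

\bibitem{ren-book} W.~Ren and Y.~Cao. \emph{Distributed Coordination of Multi-agent Networks}. Springer, 2011.

\bibitem{sssz-book} A.~Saberi, A.~A. Stoorvogel, M.~Zhang, and P.~Sannuti. \emph{Synchronization of Multi-Agent Systems in the Presence of Disturbances and Delays}. Birkh\"auser, 2022.

\bibitem{scardovi} L.~Scardovi and R.~Sepulchre. Synchronization in networks of identical linear systems. \emph{Automatica}, 45:2557--2562, 2009. arXiv:0805.3456.

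\bibitem{ssl} A.~A. Stoorvogel, A.~Saberi, and Z.~Liu. Fault-tolerant properties of scale-free linear protocols for synchronization of homogeneous multi-agent systems. arXiv:2403.18200, 2024.

\bibitem{ssl-weak} A.~A. Stoorvogel, A.~Saberi, and Z.~Liu. Weak synchronization in heterogeneous multi-agent systems. Preprint, 2024.

\bibitem{ssn} A.~A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh. Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

\bibitem{wu-book} C.~W. Wu. \emph{Synchronization in Complex Networks of Nonlinear Dynamical Systems}. World Scientific, 2007.

\bibitem{zdg} K.~Zhou, J.~C. Doyle, and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}

\end{document}
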